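# The delta method without a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an estimator which minimizes an analytic random criterion on a compact set, or solves an analytic estimating equation there, has a convergent expansion in fractional powers of the sample size, with coefficients that converge in law. The information matrix may have any rank, the parameter may be unidentifiable or on the boundary, and the model may be misspecified. Every subanalytic statistic of the estimator that is not eventually zero then has an exact rational rate and a nonzero limit law, and only finitely many rates occur in a model. Replacing the empirical process by its Gaussian limit is valid uniformly over the model, singular points included. The proofs rest on an exact reduction to finitely many random variables.

**MSC(2020) Classification:** Primary 62F12; Secondary 62E20, 32B20.

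**Keywords:** delta method; singular information; maximum likelihood estimation; moments method; Puiseux expansion; subanalytic geometry.

## 1. Introduction

The limit law of an implicitly defined estimator is usually found by linearizing its equation and inverting the Jacobian [17]. Lejay and Mazzonetto [18] carry this argument to all orders. For a scalar parameter, they expand the estimator in powers of a rate $\varphi(n)$, with coefficients that converge in law. They need the first derivative of the estimating function to dominate, and they show by examples that their construction may otherwise have no solution, or several. They also observe that an expansion can change form at special parameters (*phase transitions*) and lose its accuracy near others (*boundary layers*). This raises the question of what survives when nothing is assumed about the Jacobian.

Singular Jacobians occur in mixtures, factor models and neural networks. Limit laws for the estimator are known for particular singularities: corank one [24, 25], second-order identification [7], and certain Fréchet means [11]. The theorems of [1, 23] apply once a suitable local form of the criterion has been supplied; see also [2] for degenerate functions of a regular estimator. For general singularities, the theory concerns the likelihood ratio [6, 9, 20] or bounds on rates [5, 15]. The closest general result is due to Watanabe [26], who uses resolution of singularities to find the limits of the training and generalization errors in well-specified analytic models. To our knowledge, it was not known in this generality that the estimator itself has an exact rate or a limit law.

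We show that analyticity suffices. There is an integer $q$ such that, with probability tending to one,
$$
\theta(n)=\sum_{k\ge0}\alpha_k(G_n)\,\varphi(n)^{k/q}.
$$
Here $G_n$ is the empirical process, and the $\alpha_k$ are analytic on an open set that carries its limit $G$. This is Theorem 2, which also gives the rate and the limit law of any subanalytic statistic. Theorem 3 deals with boundary layers: $G_n$ may be replaced by $G$ with an error that tends to zero in Kolmogorov distance, uniformly in all the parameters.

If the data enter through finitely many averages, such an expansion follows from the Puiseux theorem with parameters [19, 21, 22]; generic finite-dimensional perturbations are used in a similar spirit in [10]. In general $G_n$ is infinite-dimensional, and that theorem does not apply. Truncating the Taylor series of $G_n$ is not enough, since terms of high order can decide between competing minimizers, and the minimizers need not approach a single point.

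Our approach uses the fact that a minimizer is determined by comparing *pairs* of points. We find finitely many functions which interpolate every realization of the noise at every pair of points, with analytic coefficients. Brouwer's theorem then shows that the estimator is exactly that of a finite-dimensional problem. The interpolation is a Noetherian argument, of the kind used for Bautin ideals [12].

Sections 2 and 3 state the deterministic and stochastic results, and Section 4 contains the reduction. Section 5 treats independent samples, the maximum likelihood estimator (MLE), mixtures and confidence intervals.

## 2. The singular implicit function theorem

A set or a map is called *definable* if it is globally subanalytic. We use the following facts [8].

- Semialgebraic sets and maps, including rational powers, are definable. So is the restriction to a compact definable set of a function analytic near it.
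- Definability is preserved by first-order constructions, such as minima and limits.
- A definable function on $\mathbb R^K$ is analytic outside a closed definable null set.
- The sets of a definable family have a bounded number of connected components.

**Hypothesis 1.** The set $\Theta\subset\mathbb R^d$ is nonempty, compact and definable. The set $U\subset\mathbb C^d$ is a bounded open neighborhood of $\Theta$, stable under conjugation. The space $E$ is a closed subspace of the real Hilbert space $\mathcal H$ of square-integrable holomorphic maps $g:U\to\mathbb C^m$ with $g(\bar z)=\overline{g(z)}$.

**Hypothesis 2.** The set $W$ is definable. The maps $\Phi$ and $h$ are definable on $(0,1]\times W\times\Theta\times\mathbb R^m$, with values in $\mathbb R^\ell$ and $\mathbb R$ respectively. The map $\Phi$ is continuous in its last two arguments jointly.

**Notation 1.** For a compact set $\Theta'\subset\Theta$ and a continuous map $f:\Theta'\to\mathbb R^\ell$, let $\operatorname{opt}_{\Theta'}f$ be the unique point at which $(f(\theta),\theta)$ is lexicographically smallest. The *estimator* and the *statistic* are
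$$
\hat\theta(\varepsilon,w,g)=\operatorname{opt}_\Theta\Phi(\varepsilon,w,\cdot,g(\cdot)),\qquad
S(\varepsilon,w,g)=h\big(\varepsilon,w,\hat\theta,g(\hat\theta)\big).
$$
Both are Borel in $g$. We omit $w$ when it is fixed.

Here $\varepsilon$ is the noise level, $g$ is the noise and $w$ is the true parameter. M-estimators correspond to $\Phi(\varepsilon,w,\theta,v)=L(w,\theta)+\varepsilon v$. Roots of estimating equations and moment estimators correspond to $\Phi=|F(w,\theta)+\varepsilon v|^2$. Further components of $\Phi$, and then the coordinates of $\theta$, break ties.

**Definition 1.** Let $f(\varepsilon,x)$ be real-valued, with $x$ in a Banach space. It has a *$q$-expansion at $x_0$* if
$$
f(t^q,x)=t^jA(t,x)\quad\text{for small }t>0\text{ and }x\text{ near }x_0,
$$
where $j\in\mathbb Z$, $A$ is analytic near $(0,x_0)$, and either $A(0,x_0)\ne0$ or $A\equiv0$. Its *order* is $j/q$ in the first case and $\infty$ in the second. Vector-valued maps are treated coordinatewise.

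A Gaussian measure on $E$ is called *full* if its support is $E$.

**Theorem 1 (Expansion of minimizers).** *Assume Hypotheses 1 and 2. There are an integer $q\ge1$ and a finite set $\mathcal R\subset q^{-1}\mathbb Z$ with the following property. For each $w\in W$ there is an open set $\mathcal G_w\subset E$, of measure one for every full Gaussian measure, at each point of which $\hat\theta$ and $S$ have $q$-expansions. The order of $S$ belongs to $\mathcal R\cup\{\infty\}$.*

The proof is in Appendix A. Explicitly, for $g\in\mathcal G_w$,
$$
\hat\theta(\varepsilon,g)=\sum_{k\ge0}\alpha_k(g)\varepsilon^{k/q},\qquad
S(\varepsilon,g)=\varepsilon^{r(g)}\sum_{k\ge0}\beta_k(g)\varepsilon^{k/q}. \tag{1}
$$
The coefficients are analytic, $r$ is locally constant, and $\beta_0\neq0$ where $r<\infty$. Where $r=\infty$ we set $\beta_k=0$. Each point of $\mathcal G_w$ is the center of a ball on which $|\alpha_k|+|\beta_k|\le M^{k+1}$ and (1) holds for all $\varepsilon<M^{-q}$, for some $M$.

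## 3. The stochastic singular implicit function theorem

**Hypothesis 3.** The random elements $G_n$ take values in $E$ and converge in law to $G$. The law of $G$ is a full Gaussian measure, or a mixture of such measures. The rate $\varphi(n)\in(0,1]$ tends to $0$.

Fix $w$ and put $\theta(n)=\hat\theta(\varphi(n),G_n)$ and $S(n)=S(\varphi(n),G_n)$. Extend $\alpha_k$, $\beta_k$ and $r$ by $0$ outside $\mathcal G_w$. Let $r_\star$ be the minimum of $r$ on $\mathcal G_w$. The problem is *homogeneous* if $S(\varepsilon,g)$ depends only on $\varepsilon g$.

**Theorem 2.** *Assume Hypotheses 1–3.*

*(i) With probability tending to one, $\theta(n)$ and $S(n)$ equal the convergent series (1) at $(\varepsilon,g)=(\varphi(n),G_n)$. For every $p$,*
$$
\theta(n)=\sum_{k=0}^p\alpha_k(G_n)\varphi(n)^{k/q}+O_{\mathbb P}\big(\varphi(n)^{(p+1)/q}\big).
$$

*(ii) The family $(r(G_n),\alpha_k(G_n),\beta_k(G_n))_{k\ge0}$ converges in law to $(r(G),\alpha_k(G),\beta_k(G))_{k\geq 0}$.*

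*(iii) If $r_\star=\infty$, then $\mathbb P(S(n)=0)\to1$. Otherwise*
$$
\varphi(n)^{-r_\star}S(n)\xrightarrow{\ \mathrm{law}\ }X:=\beta_0(G)\mathbf 1_{\{r(G)=r_\star\}},\qquad \mathbb P(X\ne0)>0.
$$

*(iv) If the problem is homogeneous and $r_\star\notin\{0,\infty\}$, then $X$ has a density on $\mathbb R\setminus\{0\}$, and $|X|$ charges every open interval of $(0,\infty)$.*

*Proof.* Given $\eta>0$, finitely many of the balls described after Theorem 1 contain $G$ with probability greater than $1-\eta$. Their union is open, so the same holds for $G_n$ when $n$ is large. This proves (i). Part (ii) is the continuous mapping theorem. Part (iii) follows, because $\{g\in\mathcal G_w:r(g)=r_\star\}$ is open and nonempty, hence charged by $G$.

In the homogeneous case this set is a cone, on which $\beta_0(\lambda g)=\lambda^{r_\star}\beta_0(g)$ for $\lambda>0$. So $|\beta_0|$ takes every positive value there, and the claim on $|X|$ follows by continuity. Moreover $\mathrm D\beta_0(g)g=r_\star\beta_0(g)\ne0$. For a full Gaussian measure the Cameron–Martin space is dense. The cone is therefore covered by countably many balls, on each of which $\beta_0$ has a nonvanishing derivative in some Cameron–Martin direction. Fubini's theorem along that direction gives absolute continuity, which passes to mixtures. ∎

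The next result needs no knowledge of the rate, because the Kolmogorov distance is invariant under scaling. It is proved in Section 4.3.

**Theorem 3 (Uniform Gaussian approximation).** *Under Hypotheses 1–3,*
$$
\sup_{\varepsilon\in(0,1]}\ \sup_{w\in W}\ \sup_{x\in\mathbb R}\ \big|\mathbb P(S(\varepsilon,w,G_n)\le x)-\mathbb P(S(\varepsilon,w,G)\le x)\big|\longrightarrow0 .
$$

We record four consequences.

**(F1) Phase transitions.** The exponent $r(G)$ may be random and may depend on $w$, but it takes finitely many values over the whole model. The leading exponent $r_\star$ depends on the law of the noise only through $E$.

**(F2) Boundary layers.** Theorem 2 applies when $w$ drifts along a definable path, such as $w_0+\varepsilon^\gamma w_1$ with $\gamma$ rational: insert the path in $\Phi$ and $h$. Theorem 3 covers arbitrary sequences of parameters.

**(F3) Ties.** Let $\Phi=L(\theta)+\varepsilon v$ and let $S$ be the minimum value. Near a point of $\mathcal G_w$ and for small $\varepsilon$, the function $S(\varepsilon,\cdot)$ is differentiable. If $\theta$ is any minimizer for $g$, then $g'\mapsto L(\theta)+\varepsilon g'(\theta)$ is an affine majorant of $S(\varepsilon,\cdot)$ touching it at $g$. Hence all minimizers define the same linear form $g'\mapsto g'(\theta)$ on $E$. Ties thus occur only between parameters that the data cannot distinguish.

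**(F4) Test statistics.** Derivatives of the criterion may be included among the components of $g$. Two estimators may be treated together on $\Theta\times\Theta$. This covers Wald and likelihood ratio statistics, and two-step estimators.

## 4. Reduction to finitely many directions

### 4.1. Interpolation at pairs of points

We use three theorems of Cartan [14, 16].

- An increasing sequence of coherent subsheaves of $\mathcal O^M$ is stationary on relatively compact open sets.
- The sections of a coherent subsheaf of $\mathcal O^M$ are closed under locally uniform limits.
- On a Stein open set, if finitely many sections generate such a sheaf, then every section is a combination of them with holomorphic coefficients.

**Lemma 1.** *Let $Q\subset\mathbb R^{d'}$ be compact and let $\Omega$ be a complex neighborhood of $Q$, stable under conjugation. Let $J:E\to\mathcal O(\Omega)^M$ be continuous and linear, with each $Jg$ commuting with conjugation. Let $H$ be a dense subspace of $E$. There are linearly independent $e_1,\dots,e_K\in H$ and a complex neighborhood $V$ of $Q$ such that*
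$$
Jg=\sum_{j=1}^K u_{g,j}\,Je_j\quad\text{on }V,\qquad g\in E.
$$
*Here $g\mapsto u_g$ is a bounded linear map from $E$ to the bounded holomorphic maps $V\to\mathbb C^K$, and $u_g$ is real at real points.*

*Proof.* Compact subsets of $\mathbb R^{d'}$ are polynomially convex. So $Q$ has Stein neighborhoods $V\Subset V_1\Subset V_2\Subset\Omega$, which we take stable under conjugation.

Let $(e_j)$ be a sequence in $H$ that is dense in $E$. The sheaves generated by $Je_1,\dots,Je_K$ increase with $K$, so they are stationary on $V_2$ from some $K$ on. The sections of this sheaf on $V_2$ form a closed space containing every $Je_j$, hence every $Jg$. Thus $Jg=\sum_{j\le K}u_jJe_j$ with $u$ holomorphic on $V_2$. We may replace $e_1,\dots,e_K$ by any basis of their span.

The operator $T:u\mapsto\sum u_jJe_j$ is bounded between spaces of square-integrable holomorphic maps on $V_1$. Let $u_g$ be the solution of $Tu=Jg$ orthogonal to $\ker T$. The map $g\mapsto u_g$ is linear with closed graph, hence bounded. By uniqueness, $u_g$ commutes with conjugation. The mean value inequality gives the uniform bound on $V$. ∎

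Apply Lemma 1 with $Q=\Theta\times\Theta$ and $Jg(\theta,\theta')=(g(\theta),g(\theta'))$. Writing $b\cdot e=\sum b_je_j$, we get
$$
g(\theta)=u_g(\theta,\theta')\cdot e(\theta),\qquad g(\theta')=u_g(\theta,\theta')\cdot e(\theta'),\qquad |u_g|\le C_0\|g\|. \tag{2}
$$
The same coefficients serve at both points.

If $G$ is full Gaussian, we may take for $H$ its Cameron–Martin space and choose the $e_j$ orthonormal in $H$. Then
$$
G=G^\perp+Z\cdot e,\qquad Z\sim\mathcal N(0,I_K)\text{ independent of }G^\perp. \tag{3}
$$

### 4.2. The exchange lemma

**Lemma 2.** *Let $B\subset\mathbb R^K$ be a closed ball and $\Theta'\subset\Theta$ a compact set. Let $f$ and $f_b$, $b\in B$, be continuous maps $\Theta'\to\mathbb R^\ell$, such that $\vartheta(b):=\operatorname{opt}_{\Theta'}f_b$ is continuous on $B$. Let $u:\Theta'\times\Theta'\to B$ be continuous, and assume that*
$$
f(\theta)-f(\theta')=f_b(\theta)-f_b(\theta')\quad\text{whenever }b=u(\theta,\theta').
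$$
*Then $\theta^*:=\operatorname{opt}_{\Theta'}f$ satisfies $\theta^*=\vartheta(b)$ with $b=u(\theta^*,\theta^*)$.*

*Proof.* By Brouwer's theorem there is $b\in B$ with $b=u(\theta^*,\vartheta(b))$. For this $b$,
$$
\big(f(\theta^*)-f(\vartheta(b)),\ \theta^*-\vartheta(b)\big)=\big(f_b(\theta^*)-f_b(\vartheta(b)),\ \theta^*-\vartheta(b)\big).
$$
In the lexicographic order the left side is at most $0$ and the right side is at least $0$. So both vanish. ∎

Together with (2), this gives the reduction.

**Proposition 1.** *Fix $\varepsilon$, $w$ and $g_0,g\in E$. Assume that $b\mapsto\hat\theta(\varepsilon,g_0+b\cdot e)$ is continuous on $\{|b|\le C_0\|g\|\}$. Put $\theta^*=\hat\theta(\varepsilon,g_0+g)$ and $b=u_g(\theta^*,\theta^*)$. Then*
$$
\hat\theta(\varepsilon,g_0+g)=\hat\theta(\varepsilon,g_0+b\cdot e),\qquad S(\varepsilon,g_0+g)=S(\varepsilon,g_0+b\cdot e).
$$

The second identity follows from the first because $g(\theta^*)=b\cdot e(\theta^*)$.

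### 4.3. Proof of Theorem 3

We need a classical bound on tubes [27], and recall its proof.

**Lemma 3.** *Let $\Sigma$ range over a definable family of closed null subsets of $\mathbb R^K$. Inside a fixed cube, the $\delta$-neighborhood of $\Sigma$ has volume $O(\delta)$, uniformly in $\Sigma$.*

*Proof.* Take a grid of mesh $\delta$ with no vertex in $\Sigma$. If a closed cell meets $\Sigma$, take a face of least dimension $j\ge1$ that meets $\Sigma$. This face contains a connected component of the intersection of $\Sigma$ with the $j$-plane it spans. There are $O(\delta^{j-K})$ relevant $j$-planes, and each intersection has a bounded number of components. So $O(\delta^{1-K})$ cells near the cube meet $\Sigma$. ∎

*Proof of Theorem 3.* We check the criterion of Billingsley and Topsøe [4] directly. Take any sequence $(\varepsilon_n,w_n,x_n)$ and let $A_n=\{g:S(\varepsilon_n,w_n,g)\le x_n\}$. By Skorokhod's theorem we may assume that $\mathbb P(\|G_n-G\|\ge\delta_n)\to0$ for some $\delta_n\to0$. Let $B_n$ be the open set of points at distance less than $\delta_n$ from both $A_n$ and its complement. It suffices to show that $\mathbb P(G\in B_n)\to0$.

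By dominated convergence, we may assume that $G$ is Gaussian and condition on $G^\perp=g_0$ in (3). The maps
$$
b\mapsto\big(\hat\theta(\varepsilon,w,g_0+b\cdot e),\ \mathbf 1_{\{S(\varepsilon,w,g_0+b\cdot e)\le x\}}\big)
$$
form a definable family indexed by $(\varepsilon,w,x)$. The closures $\Sigma_{\varepsilon,w,x}$ of their sets of discontinuities form a definable family of null sets.

Suppose that $Z$ is at distance greater than $C_0\delta_n$ from $\Sigma_{\varepsilon_n,w_n,x_n}$. On the ball $|b-Z|\le C_0\delta_n$, the estimator is then continuous and the indicator is constant. Proposition 1 shows that $G\notin B_n$. By Lemma 3, this happens with probability tending to one. ∎

### 4.4. The identified case

When the estimator is consistent, each coefficient involves only finitely many derivatives of the noise at the true value, as in [18].

**Proposition 2.** *Fix $w$ and assume that $\hat\theta(\varepsilon,g)\to\theta_0$ as $\varepsilon\to0$, for every $g\in E$. For each $k\ge1$ there is $N$ such that, on $\mathcal G_w$, the order $r$ and the coefficients $\alpha_i,\beta_i$, $i<k$, are definable functions of $(\mathrm D^jg(\theta_0))_{j<N}$.*

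*Proof.* Let $\mathcal O$ be the ring of holomorphic germs at $(\theta_0,\theta_0)$ and $\mathfrak m$ its maximal ideal. Let $\mathcal M\subset\mathcal O^{2m}$ be generated by the $Je_j$. By the Artin–Rees lemma, $\mathcal M\cap\mathfrak m^N\mathcal O^{2m}\subset\mathfrak m^k\mathcal M$ for some $N$. So if $g\in E$ vanishes to order $N$ at $\theta_0$, the two identities in (2) hold near $(\theta_0,\theta_0)$ with some $u$ vanishing to order $k$. After symmetrization, $u$ is real at real points.

Let $g_0\in\mathcal G_w$. Since $\alpha_0\equiv\theta_0$, we have $\hat\theta(\varepsilon,g_0+b\cdot e)=\theta_0+O(\varepsilon^{1/q})$, uniformly for small $b$. Apply Lemma 2 on the intersection of $\Theta$ with a small closed ball around $\theta_0$. For small $\varepsilon$, it shows that $(\hat\theta,S)$ takes the same value at $g_0+g$ and at $g_0+b\cdot e$, where $b=u(\hat\theta,\hat\theta)=O(\varepsilon^{k/q})$.

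Thus the first $k$ terms of (1) at $g_0$ can be read from any element of $E$ with the same derivatives of order less than $N$. Choose this element linearly in these derivatives. The order and the coefficients are then given by limits of definable functions. ∎

## 5. Applications to parametric models

### 5.1. Independent samples

Let $Y_1,Y_2,\dots$ be i.i.d. Let $f(Y_1,\cdot)$ be a random element of $\mathcal H$ with finite second moment and mean $F$. Put $F_n=n^{-1}\sum_{i\le n}f(Y_i,\cdot)$ and
$$
\theta(n)=\operatorname{opt}_\Theta\Psi(\cdot,F_n(\cdot)),
$$
where $\Psi$ is continuous and definable.

Let $E$ be the orthogonal complement of the set of $x\in\mathcal H$ for which $\langle x,f(Y_1,\cdot)\rangle$ is almost surely constant. Then $G_n=\sqrt n(F_n-F)$ lies in $E$. By the central limit theorem in Hilbert space, it converges to a full Gaussian element of $E$.

Theorem 2 therefore applies with $\varphi(n)=n^{-1/2}$ and $\Phi=\Psi(\theta,F(\theta)+\varepsilon v)$, with no further assumption. Definable functions of $\theta(n)$ give homogeneous problems. One example is least squares for a neural network with analytic activation, bounded inputs and square-integrable responses, whether or not the network contains the regression function.

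**Corollary 1.** *Let the law $P_w$ of $Y_1$ depend on $w$ in a compact definable set $W$. Assume that the $P_w$ are mutually equivalent, that $F(w,\theta)$ is definable on $W\times\Theta$, and that the law of $f(Y_1,\cdot)$ is continuous in $w$ for the quadratic Wasserstein distance. Let $G^w$ be the limit of $G_n$ under $P_w$. Then $S(n)$ has only finitely many rates as $w$ varies, and*
$$
\sup_{w\in W}\sup_{x\in\mathbb R}\big|\mathbb P_w(S(n)\le x)-\mathbb P(S(n^{-1/2},w,G^w)\le x)\big|\to0 .
$$

*Proof.* The space $E$ does not depend on $w$, so the first claim follows from Theorem 1. Let $w_n\to w$. Coupling the summands shows that both $G_n$ under $P_{w_n}$ and $G^{w_n}$ converge in law to $G^w$. Apply Theorem 3 to these two sequences. ∎

### 5.2. Maximum likelihood with analytic densities

In a Gaussian mixture the density is analytic in $\theta$, but its logarithm has no domain of holomorphy common to all observations. The exchange lemma handles this case as well.

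**Hypothesis 4.** The sample has law $P=P_{\theta_0}$ with $\theta_0\in\Theta$, and $P_\theta\ll P$ for all $\theta\in\Theta$. The function $\Delta_\theta(y)=\frac{dP_\theta}{dP}(y)-1$ extends in $\theta$ to an element $\Delta(y)$ of $\mathcal H$, and $\mathbb E\|\Delta(Y_1)\|^2<\infty$.

Centering $\Delta$ does not change it on $\Theta$, so we assume it centered. Let $G_n=n^{-1/2}\sum_{i\le n}\Delta(Y_i)$, with $E$ and $G$ as in Section 5.1. Let $\hat\theta(\varepsilon,g)$ be the estimator associated with the criterion
$$
\tfrac12\|\Delta_\theta\|_2^2-\varepsilon g(\theta), \tag{4}
$$
where $\|\cdot\|_2$ is the norm of $L^2(P)$. This criterion is analytic in $\theta$.

**Theorem 4.** *Assume Hypotheses 1 and 4. Let $\theta(n)$ be the lexicographically smallest MLE. There are $E$-valued random elements $\tilde G_n=G_n+o_{\mathbb P}(1)$ such that*
$$
\mathbb P\big(\theta(n)=\hat\theta(n^{-1/2},\tilde G_n)\big)\to1 .
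$$
*Hence Theorem 2 holds, with $\tilde G_n$ in place of $G_n$, for the MLE and every definable function of it.*

*Proof.* Write $\varepsilon=n^{-1/2}$ and let $P_n$ be the empirical measure. In Lemma 1 take $H=\{\theta\mapsto P[\chi\Delta_\theta]:\chi\in L^2(P)\}$, the Cameron–Martin space of $G$. Then $|e(\theta)|\le C\|\Delta_\theta\|_2$.

Put $u(y;\theta,\theta')=u_{\Delta(y)}(\theta,\theta')$. It is continuous in $(\theta,\theta')$ and bounded by $B(y)=C_0\|\Delta(y)\|$, which is in $L^2(P)$. By (2),
$$
|\Delta_\theta(y)|\le CB(y)\|\Delta_\theta\|_2,\qquad |g(\theta)|\le C\|g\|\,\|\Delta_\theta\|_2\quad(g\in E). \tag{5}
$$

*Localization.* We use an inequality of Gassiat [13]. The functions $\Delta_\theta/\|\Delta_\theta\|_2$ have the form $u(\cdot;\theta,\theta)\cdot c$ with $c$ bounded. The closure of the set of these pairs $(\theta,c)$ is compact, and each of its points gives a function of mean zero and norm one. The second moments of the negative parts are therefore bounded below. By the uniform law of large numbers there is $c_0>0$ such that, with probability tending to one,
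$$
P_n(\Delta_\theta)_-^2\ge c_0\|\Delta_\theta\|_2^2\quad\text{for all }\theta\in\Theta.
$$
Since $\log(1+x)\le x-x_-^2/2$, the MLE satisfies
$$
0\le P_n\log(1+\Delta_{\theta(n)})\le\varepsilon G_n(\theta(n))-\tfrac{c_0}2\|\Delta_{\theta(n)}\|_2^2 .
$$
With (5), this gives $\|\Delta_{\theta(n)}\|_2=O_{\mathbb P}(\varepsilon)$. Comparing (4) with its value $0$ at $\theta_0$ gives likewise $\|\Delta_{\hat\theta(\varepsilon,g)}\|_2\le2C\varepsilon\|g\|$.

*Comparison.* Fix $M$ and let $\Theta'=\{\theta\in\Theta:\|\Delta_\theta\|_2\le M\varepsilon\}$. As $B\in L^2(P)$, we have $\varepsilon\max_{i\le n}B(Y_i)\to0$ in probability. By (5), so does $\sup_{\Theta'}\max_i|\Delta_\theta(Y_i)|$. For $|x|,|x'|\le1/2$,
$$
\log(1+x)-\log(1+x')=(x-x')\Big(1-\frac{x+x'}2+\omega(x,x')\Big),
$$
where $\omega$ is continuous and $|\omega|\le2\max(x^2,x'^2)$.

Let $f(\theta)=-P_n\log(1+\Delta_\theta)$, and let $f_b$ be (4) with $g=G_n+b\cdot e$. Since $\Delta_\theta-\Delta_{\theta'}=u\cdot(e(\theta)-e(\theta'))$, we have $f(\theta)-f(\theta')=f_b(\theta)-f_b(\theta')$ when $b$ equals
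$$
v_n(\theta,\theta'):=\frac1\varepsilon P_n\big[u\,\omega(\Delta_\theta,\Delta_{\theta'})\big]-\frac1{2\varepsilon}(P_n-P)[uu^{\mathsf T}]\,\big(e(\theta)+e(\theta')\big).
$$
On $\Theta'\times\Theta'$, the first term is at most $CM^2\,\varepsilon\max_iB(Y_i)\,P_nB^2$. The second is at most $CM\sup|(P_n-P)[uu^{\mathsf T}]|$. Both tend to zero in probability.

*Exchange.* Let $\eta>0$. By Theorem 1 there is $\delta>0$ such that, for large $n$ and with probability at least $1-\eta$, the map $b\mapsto\hat\theta(\varepsilon,G_n+b\cdot e)$ is continuous on $\{|b|\le\delta\}$. For $M$ large, its values and $\theta(n)$ lie in $\Theta'$ with probability at least $1-\eta$. Lemma 2 then gives
$$
\theta(n)=\hat\theta(\varepsilon,G_n+b_n\cdot e),\qquad b_n=v_n(\theta(n),\theta(n)).
$$
The vector $b_n$, set to $0$ when undefined, does not depend on $\eta$ and tends to zero in probability. ∎

**Example 1 (Overfitted mixtures).** Consider Gaussian location mixtures in any dimension, with any fixed number of redundant components. The weights range over the closed simplex, and the means over a box whose interior contains the true means. Then $|\Delta_\theta(y)|\le Ce^{C|y|}$ on bounded complex sets, so Hypothesis 4 holds. It also holds for univariate location–scale mixtures with variances in a compact subinterval of $(0,2\sigma^2)$, where $\sigma^2$ is the largest true variance.

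The Wasserstein distance $W_1$ between the fitted and true mixing measures is a semialgebraic function of $\theta$. At the MLE it tends to zero, by identifiability of the mixing measure. It is almost surely nonzero, because the score in a true mean is. Hence $n^\rho W_1$ converges in law to a nonzero limit, for some rational $\rho>0$. In particular the exact rate contains no logarithmic factor, unlike the upper bounds of [15].

### 5.3. Confidence intervals without knowing the singularity

Subsampling with an estimated rate [3] presupposes a power rate and a limit law. Theorem 2 supplies both.

In the setting of Section 5.1 or 5.2, let $T_n$ be a fixed definable function of $\theta(n)$. Assume that $T_n\to\tau$ in probability and that $\mathbb P(T_n=\tau)$ does not tend to one. Let $X$ be the limit in Theorem 2 for $S(n)=T_n-\tau$. Compute the estimates $T_{s,i}$ on $\lfloor n/s\rfloor$ disjoint blocks of size $s$, and let $c_s$ be the empirical $(1-\alpha)$-quantile of the $|T_{s,i}-T_n|$.

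**Corollary 2.** *If $0<\alpha<\mathbb P(X\neq0)$, then*
$$
\mathbb P\Big(|T_n-\tau|\le c^2_{\lfloor n^{2/3}\rfloor}\big/c_{\lfloor n^{1/3}\rfloor}\Big)\to1-\alpha .
$$

*Proof.* Consistency forces $\rho=r_\star/2>0$. By Theorem 2(iv), the distribution function of $|X|$ is continuous and strictly increasing on $(0,\infty)$, and its $(1-\alpha)$-quantile $c$ is positive. For both block sizes, $s^\rho(T_n-\tau)\to0$ in probability and the number of blocks tends to infinity. Thus $s^\rho c_s\to c$ in probability. The radius of the interval is therefore $cn^{-\rho}(1+o_{\mathbb P}(1))$. ∎

### 5.4. Random rates, and the need for analyticity

In the next two examples, $Y_i\sim\mathcal N(\mu(x,y),I)$ with $(x,y)\in[-1,1]^2$, and the true parameter is $0$. We write $\varepsilon=n^{-1/2}$ and denote the sample mean by $\varepsilon g$.

**Example 2 (A random rate).** Let $\mu=(y,x^2,xy)$. Minimizing in $y$ leaves the criterion
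$$
\frac{x^4}2-\varepsilon g_2x^2-\frac{\varepsilon^2(g_1+g_3x)^2}{2(1+x^2)} .
$$
For $g_1g_2g_3\neq0$, its minimizer is
$$
\hat x=\begin{cases}\operatorname{sgn}(g_1g_3)\sqrt{g_2}\,\varepsilon^{1/2}+\dfrac{g_1g_3}{4g_2}\,\varepsilon+\cdots&\text{if }g_2>0,\\[2mm]
\dfrac{g_1g_3}{2|g_2|}\,\varepsilon+\cdots&\text{if }g_2<0.\end{cases}
$$
The rate is $n^{-1/4}$ or $n^{-1/2}$, each with probability $1/2$. The coefficients blow up near $g_2=0$, so the exceptional set in Theorem 1 cannot be removed.

**Example 3 (Corank two).** Let $\mu=(x^3,y^3-x^2)$. The information matrix vanishes, and $\hat y=(|\varepsilon g_1|^{2/3}+\varepsilon g_2)^{1/3}$. So $n^{1/9}(\hat x,\hat y)$ converges in law to $(0,|g_1|^{2/9})$. This rate is not of the form $n^{-1/(2k)}$ found in corank one in [24].

**Example 4 (Smoothness is not enough).** On $[-1/2,1/2]$, minimize $L(\theta)-\varepsilon g\theta^2$, where $g$ is standard normal and
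$$
L(\theta)=\tfrac12\theta^4+\theta e^{-1/\theta^2}\sin(\log|\theta|).
$$
The function $L$ is $C^\infty$ and has a unique minimum at $0$, of order four. For $g>0$ we have $|\hat\theta|\sim\sqrt{\varepsilon g}$, and the odd part of $L$ decides the sign. Hence
$$
\varepsilon^{-1/2}\hat\theta=-\sqrt{g_+}\,\operatorname{sgn}\sin\big(\tfrac12\log|\varepsilon g|\big)+o_{\mathbb P}(1).
$$
The law of the main term is a nonconstant periodic function of $\log\varepsilon$. There is no limit law along $\varepsilon=n^{-1/2}$.

## 6. Conclusion

For analytic criteria on compact sets, the existence of a rate, a limit law and a convergent expansion does not depend on any rank or identifiability condition. Singularities introduce fractional exponents and finitely many phases. The Gaussian approximation of the criterion remains valid uniformly across them.

Unlike [18], we need analyticity and a Gaussian or mixed Gaussian limit. Example 4 shows that smoothness cannot replace analyticity. The proof gives no closed formula for the exponents, which have to be computed from a finite-dimensional problem, and it gives no speed of convergence in Theorem 3. The coverage in Corollary 2 is pointwise in the model.

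## Appendix A. Proof of Theorem 1

### A.1. Puiseux expansions with parameters

**Lemma 4.** *Let $f_z(\varepsilon,b)$ be a definable family of functions on $(0,1]\times\mathbb R^K$. There are $q$ and a finite set $\mathcal R\subset q^{-1}\mathbb Z$ such that every $f_z$ has a $q$-expansion, of order in $\mathcal R\cup\{\infty\}$, at almost every $b$.*

*Proof.* We use the preparation theorem of Parusiński and Lion–Rolin [19, 21]. It gives an integer $q$ and a finite definable partition of the space of $x=(z,b)$. On each piece, for $0<\varepsilon<\varepsilon_0(x)$,
$$
f=a(x)\,|\varepsilon-c(x)|^{r}\;\mathcal U\big(\psi(x),\,a_1(x)|\varepsilon-c(x)|^{1/q},\,a_2(x)|\varepsilon-c(x)|^{-1/q}\big).
$$
Here $r\in q^{-1}\mathbb Z$, and $\varepsilon_0>0$, $a$, $a_1$, $a_2$, $c$, $\psi$ are definable. The arguments of $\mathcal U$ stay in a compact set, near which $\mathcal U$ is analytic and does not vanish.

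Fix $z$. Almost every $b$ has a neighborhood, contained in one piece, on which all these functions are analytic and each of $a$ and $c$ is either identically zero or never zero. If $a\equiv0$, the order is $\infty$. Otherwise there are two cases. If $c\equiv0$, boundedness forces $a_2\equiv0$, and the formula is a $q$-expansion of order $r$. If $c\ne0$, it is one of order $0$. ∎

**Lemma 5.** *Suppose that $f$ has a $q'$-expansion at $x_0$, and $q$-expansions at points arbitrarily close to $x_0$. Then it has a $q$-expansion at $x_0$, of the same order as at all nearby points.*

*Proof.* On a ball around $x_0$ the order is constant and $f=\sum_ic_i(x)\varepsilon^{i/q'}$ with $c_i$ analytic. If $i/q'\notin q^{-1}\mathbb Z$, then $c_i$ vanishes on an open subset of the ball, hence on all of it. ∎

### A.2. Existence of the expansion

Fix $w$. Let $\mathcal G_w$ be the open set of points of $E$ at which $(\hat\theta,S)$ has a $q'$-expansion for some $q'$. With $e$ as in (2) and $g_0\in E$, put
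$$
\vartheta(\varepsilon,b)=\hat\theta(\varepsilon,g_0+b\cdot e),\qquad\sigma(\varepsilon,b)=S(\varepsilon,g_0+b\cdot e).
$$
Call $g_0$ *regular* if $(\vartheta,\sigma)$ has a $q'$-expansion at $b=0$ for some $q'$. For each $g_0$, these two maps are definable. By Lemma 4, $g_0+b\cdot e$ is regular for almost every $b$. In particular, regular points are dense in $E$.

**Lemma 6.** *If $(\vartheta,\sigma)$ has a $q'$-expansion at $0$, then $(\hat\theta,S)$ has a $q'$-expansion at $g_0$, with the same orders.*

*Proof.* Since $\vartheta$ is bounded, $\vartheta(t^{q'},b)=A(t,b)$ with $A$ analytic near $(0,0)$. Proposition 1 therefore applies for all small $t>0$ and small $g$. It gives
$$
(\hat\theta,S)(t^{q'},g_0+g)=(\vartheta,\sigma)(t^{q'},b),
$$
where $|b|\le C_0\|g\|$ and
$$
b=u_g\big(A(t,b),A(t,b)\big).
$$
The right side of this equation is analytic in $(t,g,b)$ near the origin and vanishes when $g=0$. By the analytic implicit function theorem in Banach spaces, the equation has a unique small solution $b(t,g)$. It is analytic, and $b(t,0)=0$. Substituting it in the expansions of $\vartheta$ and $\sigma$ proves the claim. ∎

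Given a full Gaussian measure, choose $e$ as in (3). Conditionally on $G^\perp$, the point $G$ is almost surely regular, hence in $\mathcal G_w$. The set $\mathcal G_w$ does not depend on the choice of $e$, so it has measure one for every full Gaussian measure.

### A.3. Finiteness of the exponents

So far, $q'$ and the order may depend on $w$ and $g_0$. We now compare each regular point with a member of a single definable family.

Fix $e$ and $u$ as in (2). Apply Lemma 1 again, this time to the map sending $g$ to $\theta\mapsto(u_g(\theta,\theta),\mathrm Du_g(\theta,\theta))$. We obtain a finite-dimensional space $E_1\subset E$ with the following property. For all $g_0\in E$ and $\theta_*\in\Theta$, there is $g_1\in E_1$ such that
$$
u_{g_1-g_0}(\theta_*,\theta_*)=0,\qquad\mathrm Du_{g_1-g_0}(\theta_*,\theta_*)=0. \tag{6}
$$

For $z=(w,g_1,\theta_*,\rho)\in W\times E_1\times\Theta\times(0,1)$, let $\Theta'=\Theta\cap\bar B(\theta_*,\rho)$. Let $\vartheta_z(\varepsilon,a)$ and $\sigma_z(\varepsilon,a)$ be the estimator and the statistic computed on $\Theta'$ with noise $g_1+a\cdot e$. Because $E_1$ is finite-dimensional, these maps form a definable family. Let $q$ and $\mathcal R$ be given by Lemma 4, taken common to all their coordinates.

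Now let $g_0$ be regular, with $\vartheta(t^{q'},b)=A(t,b)$. Put $\theta_*=A(0,0)$, choose $g_1$ as in (6), and write $u=u_{g_1-g_0}$. By (6) and the implicit function theorem, the equation
$$
b=a+u\big(A(t,b),A(t,b)\big) \tag{7}
$$
has a unique solution $b(t,a)$ near the origin. It is analytic, and $b(0,0)=0$.

There is $c>0$ such that, for all small $\rho$,
$$
|A(t,b)-\theta_*|\le\rho\quad\text{when }0<t\le c\rho\text{ and }|b|\le2c\rho.
$$
For these $(t,b)$, the point $A(t,b)$ is also the optimum on $\Theta'$ for the noise $g_0+b\cdot e$. By (6), $|u|=O(\rho^2)$ on $\Theta'\times\Theta'$. Fix $\rho$ so small that $|u|\le c\rho$ there, and that (7) has a unique solution in the range considered.

By (2), at any two points $\theta,\theta'$, the function $g_1+a\cdot e$ agrees with $g_0+(a+u(\theta,\theta'))\cdot e$. For $|a|\le c\rho$, Lemma 2 thus applies on $\Theta'$ with the coefficient map $a+u$. It gives
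$$
(\vartheta_z,\sigma_z)(t^{q'},a)=(\vartheta,\sigma)\big(t^{q'},b(t,a)\big). \tag{8}
$$

So $(\vartheta_z,\sigma_z)$ has a $q'$-expansion at $a=0$, with the same orders as $(\vartheta,\sigma)$. It also has $q$-expansions at almost every $a$. By Lemma 5 it has a $q$-expansion at $0$, and the order of $\sigma$ lies in $\mathcal R\cup\{\infty\}$.

By (7) and (8), $b=a+u(\vartheta_z,\vartheta_z)$. This is an analytic function of $(\varepsilon^{1/q},a)$, and by (6) its derivative in $a$ at the origin is the identity. Inverting it expresses $a$ as an analytic function of $(\varepsilon^{1/q},b)$. Then (8) shows that $(\vartheta,\sigma)$ has a $q$-expansion at $0$.

By Lemma 6, $(\hat\theta,S)$ has a $q$-expansion at every regular point, with the order of $S$ in $\mathcal R\cup\{\infty\}$. Regular points are dense, so Lemma 5 extends this to all of $\mathcal G_w$. Neither $q$ nor $\mathcal R$ depends on $w$. This proves Theorem 1. ∎
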